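\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tv}[1]{\lVert #1\rVert_{\mathrm{TV}}}
\newcommand{\md}{\operatorname{mid}}
\newcommand{\eps}{\varepsilon}

\title{The Minimax Rate for Comparing\\ Two Drifting Discrete Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-sample testing under distribution drift. Two distributions over $k$ symbols change by at most $\Delta$ and $\Delta'\le\Delta$ in total variation at each step. We see one sample from each per step, and we must decide whether they are equal now. We show that the smallest detectable distance is, up to logarithmic factors,
\[
k^{1/2}(\Delta\Delta')^{1/4}+\min\{k^{1/5}\Delta^{3/10},\,k^{1/4}\Delta^{1/3}\}.
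\]
In particular, if the two drifts are equal, testing at a small constant distance requires $\Delta=\tilde O(1/k)$, which is the condition for learning both distributions. Thus drift removes the polynomial advantage of testing over learning. The same holds for testing independence in a single stream. If the drifts differ, the threshold involves their geometric mean, and it is attained by a test that combines three window sizes. The lower bound constructs sequences that are indistinguishable at all time scales simultaneously.
\end{abstract}

\section{INTRODUCTION}

Two basic tasks concerning discrete distributions are to learn them and to compare them. With independent and identically distributed (i.i.d.) samples, comparing is much cheaper. Learning a distribution over $[k]=\{1,\dots,k\}$ to constant total variation error takes $\Theta(k)$ samples. Deciding whether two unknown distributions are equal or at constant distance takes only $\Theta(k^{2/3})$ (Batu et al., 2000; Valiant, 2011; Chan et al., 2014). This gap is a main motivation for the field of distribution testing.

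When data are collected over time, their distribution may drift, and only recent samples describe the present. For learning, the effect of drift is well understood. An optimal estimator uses a window of recent samples whose size balances a \emph{statistical error} against a \emph{drift error}. If the drift is at most $\Delta$ per step, the optimal error is $\Theta((k\Delta)^{1/3})$ (Mazzetto and Upfal, 2023a). The window can be chosen from the data (Mazzetto and Upfal, 2023b), and the statistical error can be replaced by a distribution-dependent quantity (Mazzetto, 2024). When $\Delta\gg1/k$, learning is impossible in the worst case, however long the stream is. This is where a method that needs fewer samples would be most useful, and we ask whether testing remains possible there.

Formally, let $X_t\sim\mu_t$ and $Y_t\sim\eta_t$, for $1\le t\le T$, be mutually independent samples from distributions over $[k]$. Write $\tv{\mu-\eta}=\frac12\lVert\mu-\eta\rVert_1$. As in Bartlett (1992), we assume that
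\begin{equation}\label{eq:model}
\tv{\mu_t-\mu_{t+1}}\le\Delta,\qquad \tv{\eta_t-\eta_{t+1}}\le\Delta'\qquad\text{for all }t<T,
\end{equation}
where $0\le\Delta'\le\Delta\le1$ and $\Delta>0$. A test \emph{succeeds at distance $\eps$} if, for all sequences satisfying \eqref{eq:model}, it accepts with probability at least $2/3$ when $\mu_T=\eta_T$, and it rejects with probability at least $2/3$ when $\tv{\mu_T-\eta_T}\ge\eps$. Let $\eps^*$ be the infimum of the values $\eps\in(0,1]$ at which some test succeeds, with $\eps^*=1$ if there is none. The test is given $\Delta$ and $\Delta'$. Without some bound on the drift, only the last pair of samples would be related to the hypothesis.

\subsection{Limitations of Existing Work}

Consider a small constant distance and $\Delta'=\Delta$. Learning both distributions gives a test when $\Delta$ is a small multiple of $1/k$. On the other hand, a window of order $1/\Delta$ has small drift error. The usual trade-off therefore suggests that testing is possible as long as $1/\Delta\gtrsim k^{2/3}$. Existing results do not decide between $1/k$ and $k^{-2/3}$, for two reasons.

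First, the guarantees of sublinear tests do not carry over. Even if $\mu_T=\eta_T$, the past distributions may differ, and a small difference can create many collisions. Garg et al.\ (2023) obtain sublinear tests for the average of non-identical distributions, but they need several samples from each distribution. They ask which additional structure makes a single sample sufficient.

Second, the known lower bounds do not carry over either. Canonne et al.\ (2022) show that testing becomes expensive when the null hypothesis is only approximately true. In their model all samples are equally unreliable. Under drift, the last $o(\Delta^{-1/2})$ samples are essentially exact, older samples degrade gradually, and a test can correlate samples of different ages. Our algorithm shows that such correlations are useful, so a lower bound must account for all of them.

\section{MAIN RESULT}

We determine $\eps^*$ for all values of the two drifts, up to a polylogarithmic factor.

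\begin{thm}\label{thm:main}
There are universal constants $c,C,k_0>0$ such that the following holds. Let $k\ge k_0$ and $T\ge4\max\{k,\Delta^{-2/3}\}$, and define
\[
\mathcal E=\min\Big\{1,\ k^{1/2}(\Delta\Delta')^{1/4}+\min\{k^{1/5}\Delta^{3/10},\,k^{1/4}\Delta^{1/3}\}\Big\}.
\]
Then
\[
\frac{c\,\mathcal E}{\log^6k}\ \le\ \eps^*\ \le\ C\,\mathcal E .
\]
Moreover, if $\sqrt{\Delta\Delta'}\ge C\log^{11}(k)/k$, then no test succeeds at distance $c$. The lower bounds hold for every $T$.
\end{thm}

For equal drifts, the rate is $\min\{1,\max\{(k\Delta)^{1/2},k^{1/4}\Delta^{1/3}\}\}$. The largest drift that permits testing at a small constant distance is therefore $\tilde\Theta(1/k)$, as for learning. Below this threshold, testing keeps an advantage in accuracy over the learning rate $(k\Delta)^{1/3}$.

For unequal drifts, write $\Delta=k^{-\alpha}$ and $\Delta'=k^{-\alpha'}$. Then $\eps^*$ is polynomially small in $k$ if and only if $\alpha+\alpha'>2$ and $\alpha>2/3$. A stream that drifts too fast to be learned can thus be compared with another one. However, it is not enough that the other stream be learnable: its drift must lie below $1/k$ by the factor by which the first drift lies above it.

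The theorem also has a consequence for a single stream.

\begin{cor}
Consider a distribution over $[k]\times\{0,1\}$ with drift at most $\Delta$ per step, where $k\ge k_0$ and $\Delta\ge C\log^{11}(k)/k$. No test can decide, with probability $2/3$, whether the current distribution is a product distribution or is at distance at least $c/6$ from every product distribution.
\end{cor}
\begin{proof}
Given two streams with drift $\Delta$, output $(X_t,0)$ or $(Y_t,1)$ according to a fair coin. The resulting distribution has drift at most $\Delta$. At time $T$, its distance from the product of its marginals is $\tv{\mu_T-\eta_T}/2$. By the triangle inequality, this is at most three times its distance from any product distribution.
\end{proof}

\textbf{Technical contribution.} Our test takes a weighted inner product of two estimates of $\mu_T-\eta_T$. One uses the last $n^2/k$ samples of both streams. The other uses $n$ samples of the faster stream and $k$ samples of the slower one. The analysis rests on a one-sided inequality. Since probabilities are nonnegative, the drift of the faster stream can make the contribution of a symbol negative only in proportion to the mass of that symbol in the slower stream.

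The main step is the lower bound. We divide the past into blocks of geometrically growing length and process them from the oldest to the newest. For each block, we plant a few symbols that cancel the correlation between the sign of $\mu-\eta$ in that block and its sign in the newer blocks, in all moments up to order $\log k$. The planted symbols create a discrepancy of their own, which must be cancelled in turn. We choose their probabilities so that the squared $\ell_2$ discrepancy grows by a factor of only $1+O(1/\log k)$ per block. This allows the construction to reach the present.

Throughout, $f\lesssim g$ means that $f\le Cg$ for a universal constant $C$, and $k$ is larger than a universal constant.

\section{ALGORITHM}

Our main test has an integer parameter $n\le k$. Its performance is governed by
\[
\xi\doteq\frac{k}{n^{3/2}}+n\Delta+\frac{k^2\Delta'}{n}.
\]
The first term is a statistical error, and the other two are drift errors. The drift error of the slower stream \emph{decreases} with $n$. We assume that $\xi\le1$.

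\medskip
\noindent\textbf{Algorithm 1: Three-Window Test}
\begin{enumerate}
\item Let $s=\lceil n^2/k\rceil$. Let $\hat a$ and $\hat b$ be the empirical distributions of the last $s$ samples of the first and second stream.
\item Take the preceding $2n$ samples of the first stream and the preceding $2k$ samples of the second. Let $\hat A$ and $\hat B$ be the respective empirical distributions of those with an even time index. Let $N_i$ count the occurrences of symbol $i$ among those with an odd time index, in both streams together.
\item Set $u_i=1/(1+N_i)$ and $Z=\sum_iu_i(\hat a_i-\hat b_i)(\hat A_i-\hat B_i)$.
\item Reject if $Z>C_1\xi/k$, where $C_1$ is a sufficiently large universal constant.
\end{enumerate}

The vectors $\hat a,\hat b,\hat A,\hat B,u$ are independent. Let $a,b,A,B$ be the expectations of the first four. Since $\xi\le1$, we have $n\ge k^{2/3}$, and hence $s\le\min\{n,2n^2/k\}$. The definition of $\xi$ gives $n\Delta\le\xi$, $s\Delta\le2\xi n/k$ and $k\Delta'\le\xi n/k$. By \eqref{eq:model},
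\begin{equation}\label{eq:drift}
\lVert A-\mu_T\rVert_1\lesssim\xi,\qquad
\lVert a-\mu_T\rVert_1+\lVert b-\eta_T\rVert_1+\lVert B-\eta_T\rVert_1\lesssim\frac{\xi n}{k}.
\end{equation}
We compare the random weights $u_i$ with $v_i\doteq1/(1+nA_i+kB_i)$. These satisfy
\begin{equation}\label{eq:v}
(A_i+B_i)v_i\le\frac1n,\qquad B_iv_i\le\frac1k,\qquad\sum_i\frac1{v_i}\le3k.
\end{equation}

\begin{prop}\label{prop:weights}
For every $i$, we have $\E u_i^2\lesssim v_i^2$, $\E u_i\lesssim v_i$, and $\E[1/u_i]\le3/v_i$.
\end{prop}
\begin{proof}
Let $\lambda=\E N_i$. Pairing consecutive time steps gives $|\lambda-nA_i-kB_i|\le n\Delta+k\Delta'\le2$. Thus $1/3\le(1+\lambda)v_i\le3$, which proves the last claim. Since $N_i$ is a sum of independent Bernoulli variables, $\E(1-t)^{N_i}\le e^{-\lambda t}$ for $t\in[0,1]$. Therefore
\[
\E u_i^2\le\E\frac{2}{(N_i+1)(N_i+2)}=2\int_0^1t\,\E(1-t)^{N_i}\,dt\le\min\Big\{1,\frac2{\lambda^2}\Big\}\lesssim v_i^2 .
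\]
The bound on $\E u_i$ follows from Jensen's inequality.
\end{proof}

A symbol that has only recently become frequent can give $Z$ a large variance. For the analysis, we truncate such symbols. Let
\[
a_i^\circ=\min\{a_i,A_i+B_i\},\qquad b_i^\circ=\min\{b_i,B_i\},\qquad
\hat a_i^\circ=\hat a_i\frac{a_i^\circ}{a_i},\qquad\hat b_i^\circ=\hat b_i\frac{b_i^\circ}{b_i},
\]
with $0/0=0$. The truncation does not increase $|a_i-A_i|$, $|a_i-B_i|$ or $|b_i-B_i|$. Let $Z^\circ$ be defined as $Z$, with $\hat a^\circ,\hat b^\circ$ in place of $\hat a,\hat b$. We show that $Z^\circ$ is comparable to
\[
H\doteq\sum_iv_ih_i,\qquad\text{where }h_i\doteq|a_i^\circ-B_i|\,|A_i-B_i| .
\]
In this section, each use of Markov's or Chebyshev's inequality is made with failure probability $1/100$.

\begin{prop}\label{prop:trunc}
There are universal constants $c_2,C_2>0$ such that, with probability at least $0.9$,
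\[
c_2H-C_2\xi/k\ \le\ Z^\circ\ \le\ C_2H+C_2\xi/k .
\]
\end{prop}
\begin{proof}
We start with the conditional mean
\[
\E[Z^\circ\mid u]=\sum_iu_i(a_i^\circ-B_i)(A_i-B_i)+\sum_iu_i(B_i-b_i^\circ)(A_i-B_i).
\]
By Proposition~\ref{prop:weights}, \eqref{eq:drift} and \eqref{eq:v}, the second sum has expected absolute value $\lesssim\lVert B-b\rVert_1/n\lesssim\xi/k$.

A term of the first sum is negative only if $B_i$ lies between $a_i^\circ$ and $A_i$. In that case, one of its two factors has absolute value at most $B_i$, and the other at most $|A_i-a_i^\circ|$. Hence
\[
h_i-2B_i|A_i-a_i|\ \le\ (a_i^\circ-B_i)(A_i-B_i)\ \le\ h_i .
\]
The first sum thus differs from $H_u\doteq\sum_iu_ih_i$ by a quantity of expected absolute value $\lesssim\lVert A-a\rVert_1/k\lesssim\xi/k$.

Next, $\E H_u\lesssim H$. The Cauchy--Schwarz inequality gives $H^2\le H_u\sum_iv_i^2h_i/u_i$, and the last sum has expectation at most $3H$. By Markov's inequality, $H\lesssim H_u\lesssim H$.

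It remains to bound the fluctuations. For a fixed vector $f$, independence of the samples gives
\[
\Var\langle f,\hat a^\circ-\hat b^\circ\rangle\le\frac1s\sum_if_i^2(a_i^\circ+b_i^\circ),\qquad
\Var\langle f,\hat A-\hat B\rangle\le\frac1n\sum_if_i^2(A_i+B_i).
\]
Put $P_i=a_i^\circ+B_i$ and $S_i=A_i+B_i$, and note that $|a_i^\circ-b_i^\circ|\le\min\{P_i,S_i\}$. The law of total variance, conditioning on $\hat A$ and $\hat B$, gives
\[
\Var(Z^\circ\mid u)\le\frac1s\sum_iu_i^2P_i\Big(S_i^2+\frac{S_i}{n}\Big)+\frac1n\sum_iu_i^2P_iS_i^2 .
\]
Since $S_iv_i\le1/n$, $v_i\le1$ and $s\le n$, the expectation of the right-hand side is $\lesssim(sn)^{-1}\sum_iv_iP_iS_i$. The identity
\[
P_iS_i=(a_i^\circ-B_i)(A_i-B_i)+2B_i(a_i^\circ+A_i)
\]
shows that $\sum_iv_iP_iS_i\le H+4/k$. Also, $sn\ge n^3/k\ge k/\xi^2$. Chebyshev's inequality now gives
\[
|Z^\circ-\E[Z^\circ\mid u]|\lesssim\sqrt{H\xi/k}+\xi/k .
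\]
We conclude by using $\sqrt{H\xi/k}\le tH+\xi/(tk)$ with a small constant $t$.
\end{proof}

\begin{prop}\label{prop:three}
If $T\ge3k$ and $\xi\le1$, Algorithm 1 succeeds at distance $C_3\sqrt\xi$, for a universal constant $C_3$.
\end{prop}
\begin{proof}
We have
\[
Z-Z^\circ=\sum_iu_i(\hat a_i-\hat a_i^\circ)\hat A_i-\sum_iu_i(\hat a_i-\hat a_i^\circ)\hat B_i-\sum_iu_i(\hat b_i-\hat b_i^\circ)(\hat A_i-\hat B_i).
\]
Observe that $a_i-a_i^\circ\le\min\{|a_i-A_i|,|a_i-B_i|\}$. By \eqref{eq:v}, the expected absolute values of the three sums are, up to constants, at most
\[
\lVert a-B\rVert_1/n,\qquad\lVert a-A\rVert_1/k,\qquad\lVert b-B\rVert_1/n .
\]
By \eqref{eq:drift}, the last two are always $\lesssim\xi/k$.

Suppose that $\mu_T=\eta_T$. Then \eqref{eq:drift} also gives $\lVert a-B\rVert_1/n\lesssim\xi/k$. This bounds the first sum, and it bounds $H\le\lVert a-B\rVert_1/n$. By Proposition~\ref{prop:trunc} and Markov's inequality, $Z\le C_1\xi/k$ with probability at least $2/3$. This fixes $C_1$.

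Suppose that $\tv{\mu_T-\eta_T}\ge\eps\doteq C_3\sqrt\xi$. The first sum is nonnegative, so $Z\ge c_2H-O(\xi/k)$ with probability at least $2/3$. If $C_3$ is large, \eqref{eq:drift} gives
\[
\sum_i\sqrt{h_i}\ge\lVert A-B\rVert_1-\lVert A-a\rVert_1\ge2\eps-O(\xi)\ge\eps .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:v}, $H\ge\eps^2/(3k)=C_3^2\xi/(3k)$. Hence the test rejects if $C_3$ is large enough.
\end{proof}

For very small drift, more than $k$ samples of each stream are usable, and one window suffices. We use the statistic of Diakonikolas et al.\ (2021). Let $F,F'$ be the count vectors of two sets of $m$ i.i.d.\ samples from $p$, and let $V,V'$ be the same for $q$, with all samples independent. Define
\[
W=\frac1m\sum_i\big(|F_i-V_i|+|F_i'-V_i'|-|F_i-F_i'|-|V_i-V_i'|\big).
\]
If $p=q$, then $\E W=0$. Suppose that $m\ge16$, that $p$ and $q$ give mass at most $1/4$ to each of the $k$ symbols, and that $\tv{p-q}\ge\eps$. Canonne and Sun (2022, Eq.~16) show that
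\begin{equation}\label{eq:gap}
\E W\gtrsim\min\{\eps,\ \eps^2m/k,\ \eps^2\sqrt{m/k}\}.
\end{equation}

\begin{prop}\label{prop:one}
If $\Delta\le k^{-3/2}$ and $T\ge4\Delta^{-2/3}$, some test succeeds at distance $O(k^{1/4}\Delta^{1/3})$.
\end{prop}
\begin{proof}
Split every symbol at random into four. This preserves distances and makes all masses at most $1/4$. Compute $W$ from the last $2m$ samples of each stream, where $m=\lceil\Delta^{-2/3}\rceil\ge k$. Couple each sample optimally, and independently, with a sample from the current distribution of its stream. The expected number of disagreements is $O(m^2\Delta)$, and changing one sample changes $W$ by at most $4/m$. By the inequalities of Markov and McDiarmid, with probability $2/3$ the value of $W$ is within $O(m\Delta+m^{-1/2})=O(\Delta^{1/3})$ of its expectation under i.i.d.\ sampling. If $\eps$ is a large multiple of $k^{1/4}\Delta^{1/3}$, the bound \eqref{eq:gap} exceeds twice this deviation, and we can threshold $W$.
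\end{proof}

\section{LOWER BOUND}

We construct one prior for each hypothesis, under which the symbols are i.i.d.\ before normalization. A symbol is described by a \emph{trajectory} $(z_0,\dots,z_J)$, where $z_j=(x_j,y_j)\in\mathbb R_+^2$. The numbers $x_j/k$ and $y_j/k$ are its unnormalized probabilities in the two streams in the $j$-th block of time. Block $0$ contains the present, and larger indices are older. Set
\[
L=\lceil C_0\log k\rceil,\qquad K=2L^2,\qquad Q=4K^2L,
\]
where $C_0$ is a large universal constant. We always have $1\le J\le2\log_2k\le L$.

All measures on trajectories are finitely supported. For a signed measure $\omega$, let $\lVert\omega\rVert$ be the total mass of $|\omega|$. We write $\omega\equiv\omega'$ if the two measures give the same integral to every polynomial of total degree at most $L$.

For $z=(x,y)$, define its reflection $\bar z=(2y-x,y)$, the midpoint $\md(z)=(y,y)$, and the gap $g(z)=|x-y|$. Let
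\[
E_z=\tfrac12(\delta_z+\delta_{\bar z}),\qquad O_z=\tfrac12(\delta_z-\delta_{\bar z}).
\]
We use the sets
\begin{align*}
I(R)&=\{x\ge0:|x-1|\le R\},\\
D(r)&=\{(x,y):1\le y\le\max\{1,r\},\ |x-y|\le\min\{y,r\}\}.
\end{align*}
The set $D(r)$ is a segment if $r\le1$ and a trapezoid otherwise. It is convex, invariant under reflection, increasing in $r$, and contained in $I(2r)\times\mathbb R$. It contains a horizontal segment of length $2r$.

The first proposition says that a small perturbation of many symbols has the same moments as a large perturbation of a few symbols, if negative weights are allowed.

\begin{prop}\label{prop:rep}
Let $z=(x,y)\in D(r)$ and $R\ge2r$. There are signed measures $\sigma_z$ on $D(r)$, and $\omega_z,\tau_z$ on $I(R)\times\{y\}$, such that $|\sigma_z|$ is invariant under reflection,
\[
\sigma_z\equiv\omega_z\equiv O_z,\qquad\tau_z\equiv E_z-\delta_{\md(z)},
\]
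and
\[
\lVert\sigma_z\rVert\le\frac{Kg(z)}{r},\qquad\lVert\omega_z\rVert\le\frac{Kg(z)}{R},\qquad\lVert\tau_z\rVert\le\frac{K^2g(z)^2}{R^2}.
\]
\end{prop}
\begin{proof}
Consider a linear functional on a finite-dimensional space of continuous functions on a compact set, with the supremum norm. By the theorems of Hahn--Banach and Carath\'eodory, it is represented by a finitely supported signed measure of the same norm. It therefore suffices to bound the three functionals on polynomials $f$ of degree at most $L$ with $|f|\le1$ on the relevant set.

We use A.~A.~Markov's inequality: a polynomial of degree at most $L$ that is bounded by $1$ on an interval of length $\ell$ has derivative bounded by $K/\ell$ there. On $I(R)\times\{y\}$, it gives $|\partial_xf|\le K/R$ and $|\partial_x^2f|\le K^2/R^2$. Taylor's theorem yields the bounds for $\omega_z$ and $\tau_z$.

For $D(r)$, let $e_+$ and $e_-$ be the endpoints of a horizontal segment of length $2r$ in it. For any $z'\in D(r)$, Markov's inequality on the segments from $z'$ to $e_\pm$ gives $|\langle\nabla f(z'),e_\pm-z'\rangle|\le K$. Subtracting, we obtain $|\partial_xf(z')|\le K/r$, which yields the bound for $\sigma_z$. Reflection preserves degrees and changes the sign of $O_z$, so we may replace $\sigma_z$ by its odd part. This does not increase its norm, and it makes $|\sigma_z|$ invariant.
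\end{proof}

We now build the two priors.

\begin{prop}\label{prop:priors}
Let $0<\theta\le1/2$. Let $R_1\ge\dots\ge R_J$ and $r_1\ge\dots\ge r_J\ge10^4\theta$ satisfy $r_j\le R_j/Q$, and set $r_{J+1}=\theta$. There are probability measures $\pi_0,\pi_1$ on trajectories with the following properties.
\begin{enumerate}
\item[(a)] Under both measures, $x_0\in I(R_1)$ and $y_0=y_1$. For $j\ge1$, we have $x_j\in I(R_j)$ and $1\le y_j\le\max\{1,r_{j+1}\}$.
\item[(b)] Under $\pi_0$, we always have $x_0=y_0$, and the trajectory constantly equal to $(1,1)$ has probability at least $0.99$. Under $\pi_1$, each of the two trajectories constantly equal to $(1\pm\theta,1)$ has probability at least $0.49$.
\item[(c)] Under both measures, for $1\le j\le J$,
\[
\E|x_j-x_0|\le\frac{4Q\theta^2}{r_j},\qquad\E|y_j-y_0|\le\frac{2Q\theta^2}{R_j},\qquad\E|x_0-1|\le2\theta .
\]
\item[(d)] Writing $w=(z_2,\dots,z_J)$, we have
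\[
\pi_1-\pi_0\equiv\phi\doteq\int\big(\delta_{(z,z,w)}-\delta_{(\md(z),z,w)}\big)\,d\nu(z,w).
\]
Here $\nu$ is a signed measure that is invariant under $z\mapsto\bar z$, with $\lVert\nu\rVert\le2$ and $\int g(z)^2d|\nu|\le2\theta^2$. On its support, $z\in D(r_2)$ and $w$ satisfies the constraints in (a).
\end{enumerate}
\end{prop}

In particular, the marginals of $\pi_0$ and $\pi_1$ on $(z_1,\dots,z_J)$ have the same moments up to degree $L$.

\begin{proof}
\emph{The recursion.} We define signed measures $\nu_J,\dots,\nu_1$. The measure $\nu_j$ is supported on trajectories with $z_0=\dots=z_j=z\in D(r_{j+1})$. We write them as $(z,w)$, where $w=(z_{j+1},\dots,z_J)$. The measure $\nu_j$ is invariant under $z\mapsto\bar z$. We start with $\nu_J=E_{(1+\theta,1)}$.

Given $\nu_j$, take $\sigma_z,\omega_z,\tau_z$ from Proposition~\ref{prop:rep} with $r=r_j$ and $R=R_j$. In the following products, the first factor is the common value of $z_0,\dots,z_{j-1}$, the second is $z_j$, and the third is $w$:
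\begin{align*}
\Sigma_j&=\int\sigma_z\otimes\omega_z\otimes\delta_w\,d\nu_j,&
\Gamma_j&=\int|\sigma_z|\otimes|\omega_z|\otimes\delta_w\,d|\nu_j|,\\
\Upsilon_j&=\int E_z\otimes\tau_z\otimes\delta_w\,d\nu_j,&
\nu_{j-1}&=\int E_z\otimes\delta_{\md(z)}\otimes\delta_w\,d\nu_j+\Upsilon_j+\Gamma_j .
\end{align*}
We use these definitions for $j\ge2$. For $j=1$, we define only $\Upsilon_1$, and we set $\Gamma_1=0$. The measure $\nu_{j-1}$ has the required support and invariance, because $E_z$ and $|\sigma_z|$ are invariant measures on $D(r_j)$.

By the invariance of $\nu_j$ and the identity
\[
\tfrac12(\delta_z\otimes\delta_z+\delta_{\bar z}\otimes\delta_{\bar z})=E_z\otimes E_z+O_z\otimes O_z,
\]
we have $\nu_j=\int(E_z\otimes E_z+O_z\otimes O_z)\otimes\delta_w\,d\nu_j$. The relation $\equiv$ is preserved by products, as one checks on monomials. Hence
\begin{equation}\label{eq:step}
\nu_j+(\Gamma_j-\Sigma_j)\equiv\nu_{j-1}\qquad(2\le j\le J).
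\end{equation}
The measure $\Gamma_j-\Sigma_j$ is nonnegative. It describes the symbols planted for block $j$.

\emph{The discrepancy stays bounded.} Let $M_j=\int g(z)^2d|\nu_j|$. Each of $\Sigma_j,\Gamma_j,\Upsilon_j$ has norm at most $K^2M_j/(r_jR_j)$. Since $g\le r_j$ on $D(r_j)$,
\[
M_{j-1}\le M_j\Big(1+\frac{2K^2r_j}{R_j}\Big)\le M_j\Big(1+\frac1{2L}\Big).
\]
As $M_J=\theta^2$ and $J\le L$, we obtain $M_j\le2\theta^2$ for all $j$. Thus $\Gamma_j-\Sigma_j$ and $\Upsilon_j+\Gamma_j$ have norm at most
\[
\beta_j\doteq\frac{Q\theta^2}{Lr_jR_j},\qquad\text{and}\qquad\sum_j\beta_j\le\frac{\theta^2}{r_J^2}\le10^{-8}.
\]

\emph{The priors.} Define
\[
\Xi=\nu_J+\sum_{j=2}^J(\Gamma_j-\Sigma_j),\qquad
\Theta=\int\delta_{\md(z)}\otimes(\delta_{\md(z)}+\tau_z)\otimes\delta_w\,d\nu_1,
\]
where $\tau_z$ is the measure used in $\Upsilon_1$. The measure $\Xi$ is nonnegative, and $\Xi\equiv\nu_1$ by \eqref{eq:step}. The measure $\Theta$ is supported on $\{x_0=y_0\}$, and $\Theta\equiv\int\delta_{(\md(z),z,w)}\,d\nu_1$ by invariance. In particular, $\Xi$ and $\Theta$ give the same integral to the constant $1$.

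Let $\Theta=\Theta^+-\Theta^-$ be the Jordan decomposition, and put $m=\lVert\Theta^+\rVert=\lVert\Xi\rVert+\lVert\Theta^-\rVert\ge1$. We set
\[
\pi_0=\Theta^+/m,\qquad\pi_1=(\Xi+\Theta^-)/m,\qquad\nu=\nu_1/m .
\]
This gives (d), since $\lVert\nu_1\rVert\le1+\sum_j\beta_j$. Property (a) follows from the supports in the recursion: step $j$ places $x_j$ in $I(R_j)$ without changing $y_j$, and it places the newer values in $D(r_j)$.

Unrolling the recursion shows that $\Theta=\delta_{\mathbf 1}+\sum_{j=1}^J\Theta_j$. Here $\mathbf 1$ is the trajectory constantly equal to $(1,1)$, and $\Theta_j$ is obtained from $\Upsilon_j+\Gamma_j$ by replacing the common value of $z_0,\dots,z_{j-1}$ with its midpoint. Since $\lVert\Theta_j\rVert\le\beta_j$, we have $m\le1+2\cdot10^{-8}$, and (b) follows.

For (c), each prior is dominated by $\delta_{\mathbf 1}$ or $\nu_J$ plus a sum of $J$ nonnegative measures. The $j$-th has mass at most $2\beta_j$ and is supported on trajectories with $z_0=\dots=z_{j-1}\in D(r_j)$. On these trajectories $|x_0-1|\le2r_j$, and for $l\ge j$ we have $|x_l-x_0|\le2R_j$ and $|y_l-y_0|\le r_j$. Therefore
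\[
\E|x_l-x_0|\le\sum_{j\le l}4\beta_jR_j\le\frac{4Q\theta^2}{r_l},\qquad
\E|y_l-y_0|\le\sum_{j\le l}2\beta_jr_j\le\frac{2Q\theta^2}{R_l},
\]
and $\E|x_0-1|\le\theta+4Q\theta^2/R_J\le2\theta$.
\end{proof}

The next proposition turns the priors into drifting distributions. Block $j$ reaches back $n_j$ steps in the first stream. In case (I), block $0$ is a single step, and the blocks of the second stream are longer by a factor $\gamma$. In case (II), the second stream is uniform and static, and block $0$ is longer but still too short to reveal $\phi$. Let
\[
G=2400LQ,\qquad\kappa(n)=\max\{k/n,\sqrt{k/n}\}.
\]

\begin{prop}\label{prop:lower}
Let $\theta,r_j,R_j$ be as in Proposition~\ref{prop:priors}. Let $n_0\ge1$ and $n_1\ge2n_0$ be integers, and let $n_j=2^{j-1}n_1$ for $j\ge1$. Assume that
\begin{equation}\label{eq:cond}
n_J\Delta\ge400\theta,\qquad R_j\le\kappa(n_j),\qquad G\theta^2\le r_jn_{j-1}\Delta\qquad(1\le j\le J).
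\end{equation}
Assume also one of the following conditions.
\begin{enumerate}
\item[(I)] $n_0=1$ and $100G\theta^2\le r_1$. For some integer $\gamma\ge1$ and all $1\le j\le J$, we have $r_j\le k/(\gamma n_j)$ and $G\theta^2\le R_j\gamma n_{j-1}\Delta'$.
\item[(II)] $n_0n_1\theta^4\le k/L$, and $R_j\le\min\{1,\kappa(n_j)\}/L$ for all $2\le j\le J$.
\end{enumerate}
Then, for every $T$, no test succeeds at distance $\theta/303$.
\end{prop}
\begin{proof}
See Appendix A.
\end{proof}

It remains to choose the parameters.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Note that $k^{1/4}\Delta^{1/3}\le k^{1/5}\Delta^{3/10}$ exactly when $\Delta\le k^{-3/2}$.

\emph{Upper bound.} If $\Delta\le k^{-3/2}$, we apply Proposition~\ref{prop:one}. Otherwise, we take
\[
n=\Big\lceil\max\big\{(k/\Delta)^{2/5},\ k\sqrt{\Delta'/\Delta}\big\}\Big\rceil\le k,
\]
which gives $\xi\lesssim k^{2/5}\Delta^{3/5}+k\sqrt{\Delta\Delta'}$. We apply Proposition~\ref{prop:three} if $\xi\le1$, and we use $\eps^*\le1$ otherwise.

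\emph{Lower bound, first term.} Let $h=k\sqrt{\Delta\Delta'}$ and $\theta^2=\min\{1/4,\ h/(400GQ)\}$. Suppose first that $k^{-3/2}\le\Delta\le400\theta$. Set
\[
\gamma=\big\lceil\sqrt{\Delta/\Delta'}\big\rceil,\qquad n_j=2^j,\qquad R_j=\frac{k}{n_j},\qquad r_j=\frac{R_j}{Q\gamma}.
\]
Let $J\ge1$ be minimal with $n_J\Delta\ge400\theta$. Then $n_{J-1}\Delta\le400\theta$, and so $J\le2\log_2k$. For every $j$,
\[
r_jn_{j-1}\Delta=\frac{k\Delta}{2Q\gamma}\ge\frac{h}{4Q}\ge100G\theta^2,\qquad R_j\gamma n_{j-1}\Delta'\ge\frac h2\ge G\theta^2 .
\]
The first inequality gives $r_1\ge100G\theta^2$ and $r_J\ge G\theta/4\ge10^4\theta$. Thus \eqref{eq:cond} and (I) hold, and no test succeeds at distance $\theta/303$. Since $GQ=O(\log^{11}k)$, we obtain $\eps^*\gtrsim\min\{1,\sqrt h\}/\log^6k$. If $h\ge100GQ$, then $\theta=1/2$ and the assumption on $\Delta$ holds automatically. This proves the claim about constant distance.

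In the remaining cases, the first term $\sqrt h$ is at most the second term of $\mathcal E$. Indeed, if $\Delta<k^{-3/2}$, then $\sqrt h\le\sqrt{k\Delta}\le k^{1/4}\Delta^{1/3}$. If $\Delta\ge k^{-3/2}$ and $\Delta>400\theta$, then $\theta<1/2$, and $\sqrt h\le\sqrt{GQ}\,\Delta\le k^{1/5}\Delta^{3/10}$.

\emph{Lower bound, second term.} We may take $\Delta'=0$ and $\Delta\le k^{-2/3}$, since reducing the drift only makes testing easier. Let $\psi=\min\{k^{2/5}\Delta^{3/5},k^{1/2}\Delta^{2/3}\}\le1$. If $\Delta\ge k^{-3/2}$, put $n=(k/\Delta)^{2/5}$ and $s=n^2/k$. Otherwise, put $s=n=\Delta^{-2/3}$. In both cases, $1\le s\le n$ and
\begin{equation}\label{eq:balance}
\sqrt{\frac{k}{sn}}=\kappa(n)s\Delta=\min\{1,\kappa(n)\}\,n\Delta=\psi,\qquad1\le\frac{\sqrt\psi}{n\Delta}\le k^{1/4}.
\end{equation}
Set $n_0=\lceil s\rceil$, $n_1=2\lceil n\rceil$, and $\theta=10^{-5}\sqrt\psi/(LQ)$. Take
\[
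R_1=\kappa(n_1),\qquad R_j=\min\{1,\kappa(n_j)\}/L\quad(j\ge2),\qquad r_j=R_j/Q .
\]
Let $J\ge1$ be minimal with $n_J\Delta\ge\sqrt\psi$. By \eqref{eq:balance}, $n_J\le4\sqrt\psi/\Delta$ and $J\le2\log_2k$. Since $\psi^{3/2}\le k\Delta$, we have $\kappa(n_J)^2\ge k/n_J\ge\psi/4$. Hence $r_J\ge\sqrt\psi/(2LQ)\ge10^4\theta$.

The function $t\mapsto t\min\{1,\kappa(t)\}$ is increasing, and $\kappa(n_1)\ge\kappa(n)/4$. Thus \eqref{eq:balance} gives $r_jn_{j-1}\Delta\ge\psi/(4LQ)\ge G\theta^2$ for all $j$. Finally, $n_0n_1\theta^4\le8k\theta^4/\psi^2\le k/L$. So \eqref{eq:cond} and (II) hold, and $\eps^*\ge\theta/303\gtrsim\sqrt\psi/\log^6k$.
\end{proof}

\section{RELATED WORK}

The model with bounded drift per step was developed for classification (Bartlett, 1992; Barve and Long, 1996; Long, 1998) and extended to general function classes by Mohri and Mu\~noz Medina (2012). Mazzetto and Upfal (2023a) give minimax rates for density estimation. The adaptive estimators of Mazzetto and Upfal (2023b) and Mazzetto (2024) compare empirical distributions over several windows and then select one. Our test instead uses three window sizes in a single statistic.

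Sublinear two-sample testing began with Batu et al.\ (2000), and Chan et al.\ (2014) found the optimal i.i.d.\ rates. Unequal sample sizes, the i.i.d.\ analogue of unequal drifts, are treated by Bhattacharya and Valiant (2015) and Diakonikolas and Kane (2016). Our weights $1/(1+N_i)$ are a form of the flattening technique of the latter paper. Collisions between two samples of different sizes were used by Diakonikolas et al.\ (2019) to save memory and communication. Proposition~\ref{prop:one} is a direct application of Diakonikolas et al.\ (2021) and Canonne and Sun (2022).

The closest models to ours are tolerant testing (Canonne et al., 2022) and testing with non-identical samples (Garg et al., 2023), both discussed in Section 1.1. Black and Ye (2025) test contaminated samples with the help of verification queries. To our knowledge, the minimax rate of two-sample testing under drift has not been determined before.

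Our initial measure $\nu_J$ is the perturbation of Paninski (2008). Priors with matching moments, and their duality with polynomial inequalities, are established tools (Lepski et al., 1999; Valiant, 2011; Wu and Yang, 2016). In particular, the role of $\tau_z$ within one block parallels the lower bound of Canonne et al.\ (2022). The new ingredient is the recursion of Proposition~\ref{prop:priors}, which matches the joint moments across all blocks while the null hypothesis holds exactly at the present time.

\section{CONCLUSION}

We determined the minimax rate for comparing two drifting discrete distributions, up to a polylogarithmic factor. Adding a drift error to the i.i.d.\ rate gives the right answer for learning, but not for this problem. At constant distance, equal drifts remove the polynomial advantage of testing, and unequal drifts are constrained through their geometric mean. The exact logarithmic factors remain open. It would also be interesting to replace $k$ by a distribution-dependent quantity, as Mazzetto (2024) does for learning.

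\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Bartlett, P. L. (1992). Learning with a slowly changing distribution. \emph{COLT}.
\item Barve, R. D. and Long, P. M. (1996). On the complexity of learning from drifting distributions. \emph{COLT}.
\item Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D., and White, P. (2000). Testing that distributions are close. \emph{FOCS}.
\item Bhattacharya, B. and Valiant, G. (2015). Testing closeness with unequal sized samples. \emph{NeurIPS}.
\item Black, H. and Ye, C. (2025). Distribution testing in the presence of arbitrarily dominant noise with verification queries. arXiv:2509.17269.
\item Canonne, C. L., Jain, A., Kamath, G., and Li, J. (2022). The price of tolerance in distribution testing. \emph{COLT}.
\item Canonne, C. L. and Sun, Y. (2022). Optimal closeness testing of discrete distributions made (complex) simple. arXiv:2204.12640.
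\item Chan, S.-O., Diakonikolas, I., Valiant, G., and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. \emph{SODA}.
\item Diakonikolas, I., Gouleakis, T., Kane, D. M., Peebles, J., and Price, E. (2021). Optimal testing of discrete distributions with high probability. \emph{STOC}.
\item Diakonikolas, I., Gouleakis, T., Kane, D. M., and Rao, S. (2019). Communication and memory efficient testing of discrete distributions. \emph{COLT}.
\item Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. \emph{FOCS}.
\item Garg, S., Pabbaraju, C., Shiragur, K., and Valiant, G. (2023). Testing with non-identically distributed samples. arXiv:2311.11194.
\item Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113.
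\item Long, P. M. (1998). The complexity of learning according to two models of a drifting environment. \emph{COLT}.
\item Mazzetto, A. (2024). An improved algorithm for learning drifting discrete distributions. \emph{AISTATS}.
\item Mazzetto, A. and Upfal, E. (2023a). Nonparametric density estimation under distribution drift. \emph{ICML}.
\item Mazzetto, A. and Upfal, E. (2023b). An adaptive algorithm for learning with unknown distribution drift. \emph{NeurIPS}.
\item Mohri, M. and Mu\~noz Medina, A. (2012). New analysis and algorithm for learning with drifting distributions. \emph{ALT}.
\item Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Transactions on Information Theory}, 54.
\item Valiant, P. (2011). Testing symmetric properties of distributions. \emph{SIAM Journal on Computing}, 40.
\item Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory}, 62.
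\end{list}

\appendix
\section{DEFERRED PROOFS}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Properties (a)--(d) refer to Proposition~\ref{prop:priors}. Draw $k$ independent trajectories, one for each symbol, all from $\pi_0$ or all from $\pi_1$. Let $\mathbf x_j,\mathbf y_j\in\mathbb R_+^k$ collect their coordinates in block $j$. Let $\mu^{(j)},\eta^{(j)}$ be these vectors normalized to sum to one, and let $\mu^{(J+1)}=\eta^{(J+1)}$ be uniform. By (a), $\eta^{(0)}=\eta^{(1)}$, and $\eta^{(J)}$ is uniform. In case (II) we have $r_2\le1$, so every $\eta^{(j)}$ is uniform.

\emph{Step 1: the drifting sequences.} By (b), (c) and the inequalities of Hoeffding and Markov, the following statements hold together with probability at least $0.96$.
\begin{itemize}
\item Under $\pi_0$, at least $2k/3$ trajectories are constantly $(1,1)$. Under $\pi_1$, at least $k/3$ are constantly $(1+\theta,1)$, and at least $k/3$ are constantly $(1-\theta,1)$.
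\item For all $1\le j\le J$, $\lVert\mathbf x_j-\mathbf x_0\rVert_1\le400kLQ\theta^2/r_j$.
\item For all $1\le j\le J$, $\lVert\mathbf y_j-\mathbf y_0\rVert_1\le200kLQ\theta^2/R_j$.
\item $\sum_i|\mathbf x_0(i)-1|\le200k\theta$.
\end{itemize}
On this event, every vector has sum at least $k/3$, and $\lVert\mathbf x_0\rVert_1\le101k$. The total variation distance between the normalizations of nonnegative vectors $f$ and $f'$ is at most $\lVert f-f'\rVert_1/\lVert f\rVert_1$. Hence
\[
\tv{\mu^{(j)}-\mu^{(0)}}\le\frac{G\theta^2}{2r_j},\qquad
\tv{\eta^{(j)}-\eta^{(0)}}\le\frac{G\theta^2}{2R_j},\qquad
\tv{\mu^{(J+1)}-\mu^{(0)}}\le200\theta .
\]
By \eqref{eq:cond} and the triangle inequality, $\tv{\mu^{(j)}-\mu^{(j-1)}}\le n_{j-1}\Delta$ for $1\le j\le J+1$. In case (I), we likewise have $\tv{\eta^{(j)}-\eta^{(j-1)}}\le\gamma n_{j-1}\Delta'$.

Call $T-t+1$ the \emph{age} of time $t$. The first stream has distribution $\mu^{(0)}$ up to age $n_0$. For $1\le j\le J+1$, it moves linearly from $\mu^{(j-1)}$ at age $n_{j-1}$ to $\mu^{(j)}$ at age $2n_{j-1}$. It then stays at $\mu^{(j)}$ until age $n_j$, or forever if $j=J+1$. In case (I), the second stream is defined in the same way from the $\eta^{(j)}$, with all ages multiplied by $\gamma$. In case (II), it is always uniform. These sequences satisfy \eqref{eq:model}.

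Under $\pi_0$, we have $\mu_T=\eta_T$. Under $\pi_1$, form at least $k/3$ disjoint pairs of symbols with constant trajectories of opposite signs. In each pair, the two symbols have the same probability under $\eta_T$, while their probabilities under $\mu_T$ differ by at least $2\theta/(101k)$. Hence $\tv{\mu_T-\eta_T}\ge\theta/303$.

\emph{Step 2: reduction to Poisson counts.} Let $\lambda_j=C_4n_j/k$ for a universal constant $C_4$. Suppose that for each symbol we observe independent Poisson variables with means
\[
\text{(I)}\quad\lambda_jx_j\ \text{ and }\ \gamma\lambda_jy_j\quad(1\le j\le J),\qquad\qquad
\text{(II)}\quad\lambda_jx_j\quad(0\le j\le J).
\]
Ordering the counted symbols at random gives a Poisson number of i.i.d.\ samples from each corresponding $\mu^{(j)}$ or $\eta^{(j)}$. On the event of Step 1, these numbers have means at least $C_4n_j/3$ and $C_4\gamma n_j/3$. Since $n_j\ge2^j$, we can fix $C_4$ so that, with probability $0.99$, they are all at least $2n_j$ and $2\gamma n_j$, respectively.

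At every age, the distribution of a stream is a known mixture of two consecutive block distributions. Moreover, $\mu^{(j)}$ is used only up to age $2n_j$, and $\eta^{(j)}$ only up to age $2\gamma n_j$, for $j\le J$. We can therefore simulate both streams from the counts. The only exception is $X_T$ in case (I), where we use a sample from $\mu^{(1)}$ instead. This changes the law by at most $G\theta^2/(2r_1)\le0.01$ in total variation.

Thus a test that succeeds at distance $\theta/303$ would identify the prior from the counts with probability at least $2/3-0.06>0.6$ under each prior. Let $\mathsf P_0$ and $\mathsf P_1$ be the laws of the counts of one symbol. It suffices to show that $\tv{\mathsf P_0^{\otimes k}-\mathsf P_1^{\otimes k}}\le0.1$.

\emph{Step 3: the matched moments.} Let $\mathrm{Poi}_m$ be the product Poisson law with mean vector $m$. For a positive vector $b$, a direct computation gives
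\begin{equation}\label{eq:poi}
\sum_N\frac{\mathrm{Poi}_m(N)\,\mathrm{Poi}_{m'}(N)}{\mathrm{Poi}_b(N)}=\exp\Big(\sum_l\frac{(m_l-b_l)(m'_l-b_l)}{b_l}\Big).
\end{equation}
Write $\mathsf P_1-\mathsf P_0=F_1+F_2$, where $F_1$ and $F_2$ are the signed Poisson mixtures induced by $\rho\doteq\pi_1-\pi_0-\phi$ and by $\phi$. By (d), $\rho\equiv0$ and $\lVert\rho\rVert\le6$.

Let $m^*$ be the mean vector of the trajectory constantly equal to $(1,1)$, and put $b_l=m_l^*+1$. On the support of $\rho$, we have $|m_l-b_l|\lesssim\sqrt{b_l}$. For the first stream, this follows from (a) and $\lambda_j\kappa(n_j)=C_4\max\{1,\sqrt{n_j/k}\}$, using $R_1\le\kappa(n_0)$ for block $0$. For the second stream, it follows from $\gamma\lambda_j|y_j-1|\le\gamma\lambda_jr_j\le C_4$.

The exponent in \eqref{eq:poi} is therefore at most $C_5J$ in absolute value, where $C_5$ depends only on $C_4$. Expand the exponential and integrate against $\rho\otimes\rho$. The terms of order at most $L$ vanish, because $\rho\equiv0$. If $C_0$ is large, then $L\ge2eC_5J$, and the Cauchy--Schwarz inequality gives
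\[
\lVert F_1\rVert_1^2\le\sum_N\frac{F_1(N)^2}{\mathrm{Poi}_b(N)}\le36\sum_{p>L}\frac{(C_5J)^p}{p!}\le36\cdot2^{-L}\le k^{-4}.
\]

\emph{Step 4: the newest block.} In case (I), block $0$ is not observed, so $F_2=0$. Consider case (II). Let $\ell_j(x)$ be the likelihood ratio of a Poisson law with mean $\lambda_jx$ to one with mean $\lambda_j$, evaluated at the count of block $j$. By the invariance of $\nu$,
\[
\frac{F_2}{\mathrm{Poi}_{m^*}}=\int f_{z,w}\,d\nu,\qquad
f_{z,w}=\frac12\sum_\pm\big(\ell_0(1\pm g)-1\big)\,\ell_1(1\pm g)\prod_{j\ge2}\ell_j(x_j),
\]
where $g=g(z)$. By \eqref{eq:poi}, the squared norm of $f_{z,w}$ in $L^2(\mathrm{Poi}_{m^*})$ equals
\[
\Big[\cosh\big((\lambda_0+\lambda_1)g^2\big)-\cosh(\lambda_1g^2)\Big]\exp\Big(\sum_{j\ge2}\lambda_j(x_j-1)^2\Big).
\]
We have $\lambda_j\min\{1,\kappa(n_j)\}^2\le C_4$. By (II), the exponential factor is thus bounded by a constant. Also $g\le r_2\le\min\{1,\kappa(n_1)\}$, so $\lambda_0g^2\le\lambda_1g^2\le C_4$. By the mean value theorem, the bracket is $\lesssim\lambda_0\lambda_1g^4$. Minkowski's inequality and (d) now give
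\[
\sum_N\frac{F_2(N)^2}{\mathrm{Poi}_{m^*}(N)}\lesssim\lambda_0\lambda_1\Big(\int g^2\,d|\nu|\Big)^2\lesssim\frac{n_0n_1\theta^4}{k^2}\le\frac1{kL}.
\]

\emph{Step 5: conclusion.} At every point $N$,
\[
\big(\sqrt{\mathsf P_1}-\sqrt{\mathsf P_0}\big)^2\le\min\Big\{|\mathsf P_1-\mathsf P_0|,\ \frac{(\mathsf P_1-\mathsf P_0)^2}{\mathsf P_0}\Big\}\le2|F_1|+\frac{4F_2^2}{\mathsf P_0}.
\]
The last inequality follows by considering which of $|F_1|$ and $|F_2|$ is larger. By (b), $\mathsf P_0\ge0.99\,\mathrm{Poi}_{m^*}$. The squared Hellinger distance is subadditive over products, so
\[
\tv{\mathsf P_0^{\otimes k}-\mathsf P_1^{\otimes k}}^2\le k\sum_N\big(\sqrt{\mathsf P_1(N)}-\sqrt{\mathsf P_0(N)}\big)^2\lesssim\frac1k+\frac1L .
\]
For large $k$, this is at most $0.01$.
\end{proof}

\end{document}
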